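# The monopolist's problem: optimal catalogues, rates of approximation, and Danzer sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the approximation scheme of Ghisi and Gobbino, a monopolist is confined to a finite catalogue of products, fixed independently of the market, and then optimizes prices. We ask how large the catalogue must be in order to lose at most $\varepsilon$ in every market. Products range over $[0,1]^d$ with $d\ge2$, preferences are quasilinear, and production costs are uniformly Lipschitz.

For bilinear valuations the optimal size is of order $\varepsilon^{-(3d-1)/2}$, while the best Cartesian grid has size of order $\varepsilon^{-3d/2}$. Both lower bounds hold already with zero production cost.

For valuations which are uniformly $C^{1,1}$ in the product, the optimal size is $\varepsilon^{-(2d-1)}$ up to logarithmic factors. When $d\ge3$, it is $O(\varepsilon^{-(2d-1)})$ if and only if Danzer's problem has a positive answer in $\mathbb R^d$.

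**Mathematics Subject Classification:** 49J45, 49M25, 52C17, 91B03.

**Key words:** monopolist, screening, discretization, rate of convergence, Danzer set.

## 1 Introduction

Ghisi and Gobbino [5] proved that the monopolist's problem is a limit of finite dimensional problems. The dimension becomes finite because the set of products is replaced by a finite subset. Any sequence of subsets which fills the space will do, whatever the consumers and the costs are. Their compactness argument gives no rate, and it does not distinguish good subsets from bad ones. Here we determine the best rates, and subsets which attain them, for two classes of preferences.

We keep the sign conventions of [5] in the definitions. In the proofs we often speak of utility and profit, the opposites of stress and cost.

The rest of this section presents the setting and the results. Section 2 collects known tools, section 3 contains the precise statements, and section 4 their proofs. Section 5 shows that two of our assumptions cannot be dropped.

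### 1.1 The model

The set of products is $Y=[0,1]^d$, and the origin stands for buying nothing. A *market* consists of a probability space $(X,\mu)$ of consumers, a valuation $b:X\times Y\to\mathbb R$, and a production cost $g:Y\to\mathbb R$. When $x$ buys $y$ at price $\pi$, the stress of $x$ is $\pi-b(x,y)$ and the cost for the monopolist is $g(y)-\pi$.

A *catalogue* is a finite set $S\subseteq Y$ containing $0$. For $W=Y$ or $W=S$, let $\mathcal P(W)$ be the set of lower semicontinuous functions $p:W\to\mathbb R$ with $p(0)\le0$. For such a price list we set

$$A_p(x):=\arg\min\{p(y)-b(x,y):\ y\in W\},$$

$$\mathcal F(p):=\int_X\max_{A_p(x)}(g-p)\,d\mu,\qquad \mathcal G(p):=\int_X\min_{A_p(x)}(g-p)\,d\mu .$$

Under the assumptions below, [5, Theorem 1.1] shows that $\mathcal G$ has a minimum on $\mathcal P(W)$, equal to the infimum of $\mathcal F$. The *error* of a catalogue in a given market,

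$$\mathcal E(S):=\min_{\mathcal P(S)}\mathcal G-\min_{\mathcal P(Y)}\mathcal G,$$

therefore does not depend on how ties are broken.

We look for small catalogues whose error is small in a whole class of markets. Thus prices may depend on the market, but products may not. We do not estimate the other approximations made in [5], namely the discretization of $\mu$ and the smoothing of the functional.

### 1.2 Previous work

The standard upper bound comes from rounding products to a grid and returning to consumers a small share of the profit. The discount is usually attributed to Nisan (see [1]), and it was developed for general screening problems by Madarász and Prat [10]. It underlies the rounding results of Hart and Nisan [7] and of Dughmi, Han and Nisan [3]. On a grid of mesh $1/k$ it gives an error $O(k^{-1/2})$, hence catalogues of size $O(\varepsilon^{-2d})$.

The lower bounds known to us concern menus tailored to $\mu$. Gonczarowski [6] proved that $\Omega(\varepsilon^{-1/4})$ lotteries may be needed for two goods, and that $O(\varepsilon^{-2})$ tailored ones suffice under a hazard condition. Bergemann, Yeh and Zhang [2] obtained a loss of order $n^{-2/d}$ with $n$ tailored products by quantization, extending the one dimensional rate of Wilson [15]. Lahr, Niemeyer and Pycia [9] proved that optimal menus are generically infinite.

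Besides the discount, we borrow three ideas. As in [6, 9], we exploit the fact that the flat faces of a finite menu cannot follow curved features of the market. The ordered Cantor set of section 4.4 is modelled on Whitney's example [14]. The argument with good indices in Lemma 4.3 comes from monotonicity testing [4].

### 1.3 Assumptions

We fix $d\ge2$ and $L\ge1$. Every market satisfies the following.

(Hp 1) $X$ is a compact metric space, $\mu$ is a Borel probability measure, $b$ is continuous, and $b(x,0)=0$.

(Hp 2) $g$ is $L$-Lipschitz, $g\ge0$, and $g(0)=0$.

We call the market *linear* if (Hp 3) holds, and *smooth* if (Hp 4) holds.

(Hp 3) $X=[0,1]^d$ and $b(x,y)=x\cdot y$.

(Hp 4) For every $x$, the gradient $\nabla_yb(x,\cdot)$ exists, is bounded by $L$, and is $L$-Lipschitz.

Our lower bound for linear markets holds for each fixed cost of the following kind.

(Hp 5) $g$ is convex, of class $C^2$, and $|\nabla g|\le L_0:=10^{-4}d^{-2}$.

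The case $g=0$ is the sale of $d$ goods through lotteries to an additive buyer. After a change of the monetary unit, (Hp 5) also covers the quadratic cost of Rochet and Choné [11], with products in $Y$ and consumers in a large enough cube.

The symbols $\lesssim$, $\gtrsim$, $\asymp$ hide positive constants which depend only on $d$ and $L$, unless we say otherwise.

### 1.4 Results

The first result settles the linear case (cf. Theorems 3.1 and 3.2).

**Theorem 1.1** *Let $d\ge2$.*

*(1) For every $\varepsilon\in(0,1)$ there is an explicit catalogue with $O(\varepsilon^{-(3d-1)/2})$ products whose error is at most $\varepsilon$ in every linear market. The uniform grid of mesh $1/k$ has error $O(k^{-2/3})$ in every linear market.*

*(2) Fix $g$ satisfying (Hp 2) and (Hp 5), and let $\varepsilon$ be small. Assume that $S$ has error at most $\varepsilon$ in every linear market with cost $g$. Then $|S|\gtrsim\varepsilon^{-(3d-1)/2}$, and each coordinate takes $\gtrsim\varepsilon^{-3/2}$ values on $S$. Here the constants may depend on $g$.*

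So the worst error of the uniform grid is of exact order $k^{-2/3}$, and no Cartesian product is an optimal catalogue. For two goods the optimal size is $\varepsilon^{-5/2}$, against $\varepsilon^{-3}$ for the best grid and $\varepsilon^{-4}$ for the usual rounding.

For nonlinear valuations, let $\mathcal N(\varepsilon)$ be the least size of a catalogue whose error is at most $\varepsilon$ in every smooth market. Danzer's problem asks whether some subset of $\mathbb R^d$, with $O(R^d)$ points in the ball $B(0,R)$ as $R\to\infty$, meets every convex set of volume one. To our knowledge it is open. Our second result is the following (cf. Theorems 3.3 and 3.4).

**Theorem 1.2** *For $d\ge 2$ and small $\varepsilon$ we have $\mathcal N(\varepsilon)\lesssim\varepsilon^{-(2d-1)}\log(1/\varepsilon)$. Moreover*

$$\mathcal N(\varepsilon)\gtrsim\varepsilon^{-(2d-1)}\quad\text{if }d\ge3,\qquad \mathcal N(\varepsilon)\gtrsim\varepsilon^{-3}\log^{-2}(1/\varepsilon)\quad\text{if }d=2.$$

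*If $d\ge3$, then $\mathcal N(\varepsilon)=O(\varepsilon^{-(2d-1)})$ if and only if Danzer's problem has a positive answer in $\mathbb R^d$.*

For valuations which are only Lipschitz, the classical exponent $2d$ is optimal (Example 5.1).

All our lower bounds are worst case statements. In Theorem 1.1 the measure $\mu$ depends on the catalogue. In Theorem 1.2 the whole market does, and its cost need not be convex.

## 2 Convex geometry: an overview

We list the known facts that we use.

**John's theorem.** For every convex body $K\subseteq\mathbb R^d$ there are a point $z$ and an ellipsoid $E$ centered at the origin such that $z+E\subseteq K\subseteq z+dE$.

**Nets.** For $0<v\le1$, let $D(v)$ be the least size of a subset of $Y$ which meets every convex subset of $Y$ of volume at least $v$. By John's theorem one may use ellipsoids or boxes instead, changing $v$ by a constant factor. The theorem of Haussler and Welzl [8], applied to ellipsoids, shows that random points give

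$$D(v)\lesssim v^{-1}\log(2/v). \tag{2.1}$$

Solomon and Weiss [13] proved that Danzer's problem has a positive answer if and only if $\sup_v vD(v)<\infty$.

**Convex functions.** The Hessian of a convex function is a measure with values in positive semidefinite matrices. The $L^1$ norm of a convex function on a cube controls its Lipschitz constant on any smaller concentric cube. If $u-\varepsilon|x|^2/2$ is convex and continuous on a compact convex set $X$, then $y\mapsto\max_X(x\cdot y-u(x))$ is convex, and its gradient is the maximizing $x$ and is $(1/\varepsilon)$-Lipschitz.

**Minimax.** For a function which is affine and continuous in each of two variables, ranging over convex sets, the maximum in the first variable commutes with the infimum in the second, provided that the first set is compact [12].

**Van der Corput's lemma.** If $\phi''=1$ on $[0,1]$, then $|\int_0^1\zeta\sin(\omega\phi)|\lesssim\omega^{-1/2}\|\zeta\|_{C^1}$ for every $\omega>0$.

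## 3 Statements

We say that $p'\in\mathcal P(S)$ *reproduces* $p\in\mathcal P(Y)$ *up to* $\delta$ if

$$p'(z)-g(z)\ge p(y)-g(y)-\delta\qquad\forall x\in X,\ \forall y\in A_p(x),\ \forall z\in A_{p'}(x).$$

In this case $\mathcal F(p')\le\mathcal G(p)+\delta$ for every $\mu$. If every $p$ can be reproduced up to $\delta$, then $\mathcal E(S)\le\delta$.

### 3.1 Linear markets

When $m$ divides $k$, we set

$$S_{m,k}:=\{y\in Y\cap k^{-1}\mathbb Z^d:\ y_i\in m^{-1}\mathbb Z\text{ for at least one }i\}.$$

This is a fine grid drawn on the faces of a coarse one. It has at most $d(m+1)(k+1)^{d-1}$ points.

**Theorem 3.1** *In a linear market, every $p\in\mathcal P(Y)$ is reproduced up to $O(m^{-1}+k^{-2/3})$ by a price list on $S_{m,k}$.*

**Theorem 3.2** *Let $g$ satisfy (Hp 2) and (Hp 5). There exist $c,\varepsilon_0>0$, depending on $d$ and $g$, with the following property. Let $0<\varepsilon\le\varepsilon_0$, and assume that $\mathcal E(S)\le\varepsilon$ in every linear market with cost $g$ in which $\mu$ has a $C^\infty$ density.*

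*Then $|S|\ge c\,\varepsilon^{-(3d-1)/2}$, and each coordinate takes at least $c\,\varepsilon^{-3/2}$ values on $S$.*

Theorem 1.1 follows. In part (1) we take $m\asymp1/\varepsilon$ and $k=m\lceil\sqrt m\,\rceil$ for the first assertion, and $m=k$ for the second.

### 3.2 Smooth markets

**Theorem 3.3** *Let $\varepsilon$ be small, and let $S$ be a catalogue which meets every convex subset of $Y$ of volume at least $\varepsilon^{2d-1}$.*

*Then, in every smooth market, every $p\in\mathcal P(Y)$ is reproduced up to $O(\varepsilon)$ by a price list on $S$.*

**Theorem 3.4** *There exists $c=c(d)>0$ with the following property. Let $0<v\le1$ and $0<A<vD(v)$. Then, for $\varepsilon$ small enough depending on $d$, $v$, $A$,*

$$\mathcal N(\varepsilon)\ge cA\,\varepsilon^{-(2d-1)}\quad\text{if }d\ge3,\qquad\mathcal N(\varepsilon)\ge cA\,\varepsilon^{-3}\log^{-2}(1/\varepsilon)\quad\text{if }d=2.$$

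Theorem 3.3 gives $\mathcal N(\varepsilon)\le1+D(c'\varepsilon^{2d-1})$ for some $c'>0$. With (2.1), this proves the upper bound and the "if" part of Theorem 1.2. Theorem 3.4 with $v=1$ and $A=1/2$ gives the lower bounds. If $vD(v)$ is unbounded, then $A$ can be taken arbitrarily large, and this proves the "only if" part.

## 4 Proofs

### 4.1 Proof of Theorem 3.1

The idea is to smooth the price list before rounding, so that the rounding error becomes quadratic in the mesh.

*Step 1. We define the new prices.*

Let $\varepsilon:=k^{-2/3}$ and $u(x):=\max_Y(x\cdot y-p(y))\ge0$. We set

$$q(z):=\max_{x\in X}\Big\{x\cdot z-(1-\varepsilon)u(x)-\frac\varepsilon2|x|^2\Big\},\qquad\rho:=q-g.$$

Then $q$ is convex, $q(0)\le0$, and $\nabla q$ is $(1/\varepsilon)$-Lipschitz with values in $X$. In particular $\rho$ has Lipschitz constant $O(1)$. On $S_{m,k}$ we use the price list $p':=q-\varepsilon(\rho-\rho(0))$, which satisfies $p'(0)\le0$ and $p'-g=\rho+O(\varepsilon)$.

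*Step 2. We estimate the profit made on a consumer $x$.*

Let $y\in A_p(x)$ and $y_0:=(1-\varepsilon)y+\varepsilon x\in Y$. This is a subgradient at $x$ of $(1-\varepsilon)u+\varepsilon|\cdot|^2/2$. Hence $y_0$ minimizes $\phi(z):=q(z)-x\cdot z$, and $q(y_0)=(1-\varepsilon)p(y)+\varepsilon|x|^2/2$. Since $p(y)\le x\cdot y\le d$, we get

$$\rho(y_0)\ge p(y)-g(y)-O(\varepsilon).$$

Let $z\in A_{p'}(x)$, so that $z$ minimizes $\phi-\varepsilon\rho$ on $S_{m,k}$. It remains to show that $\rho(z)\ge\rho(y_0)-O(m^{-1}+\varepsilon)$. This is clear if $|z-y_0|_\infty\le1/m$.

Otherwise the segment $[y_0,z]$ contains a point $y_1$ with $|y_1-y_0|_\infty\le1/m$ and with one coordinate in $m^{-1}\mathbb Z$. By convexity $\phi(y_1)\le\phi(z)$. The point $y_1$ is a convex combination of points $z'\in S_{m,k}$ with $|z'-y_1|_\infty\le1/k$. One of them satisfies $\nabla\phi(y_1)\cdot(z'-y_1)\le0$, and then $\phi(z')\le\phi(z)+d/(2\varepsilon k^2)$. The minimality of $z$ now gives

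$$\rho(z)\ge\rho(z')-\frac d{2\varepsilon^2k^2}\ge\rho(y_0)-O(m^{-1}+\varepsilon).\qquad\square$$

### 4.2 Proof of Theorem 3.2

**Technical lemmata.** Let $r=1/N$, where $N$ is a large integer. Let $Q$ denote a cube of the grid of mesh $r$, and let $B_Q$ be the concentric closed ball of radius $2\sqrt d\,r$. Given a convex function $V$, we set $H_Q:=D^2V(B_Q)$.

For $0<t\le1$, let $Z_t$ be the set of points of $[0,1]^d$ which are not the midpoint of any segment of length $2t$ on which $V$ is affine.

**Lemma 4.1** *If $V$ is convex and $K$-Lipschitz on $[-2,3]^d$, then*

$$\sum_{Q\subseteq[0,1]^d}\lambda_{\min}(H_Q)\lesssim K\Big(\frac rt+|Z_t|^{1-1/d}\Big).$$

**Lemma 4.2** *If $V$ is the maximum of $q$ affine functions on $[0,1]^d$, then $|Z_t|\le2d\,t\,q^{1/d}$. If $V$ is convex and $\partial_2V$ takes at most $q$ values almost everywhere in $[0,1]^d$, then $|Z_t|\le2tq$.*

*Proof of Lemma 4.1.* Assume first that $Q$ contains a point outside $Z_t$. We take it as the origin and subtract a supporting affine function. Then $V\ge0$ and $V(\pm tv)=0$ for some unit vector $v$. Convexity gives $0\ge V(z)+\nabla V(z)\cdot(\pm tv-z)$, hence $t|\partial_vV|\le z\cdot\nabla V$. Using a cutoff function in the ball $B_R$ with $R=4\sqrt d\,r$, we obtain

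$$v\cdot H_Qv\lesssim\frac1r\int_{B_R}|\partial_vV|\le\frac1{rt}\int_{B_R}z\cdot\nabla V=\frac1{rt}\int_{B_R}\frac{R^2-|z|^2}2\,d\Delta V\lesssim\frac rt\,\Delta V(B_R).$$

These balls have bounded overlap, so such cubes contribute $O(Kr/t)$.

There are at most $|Z_t|r^{-d}$ other cubes. Let $V_r$ be the convolution of $V$ with a mollifier of radius $4\sqrt d\,r$ which is $\gtrsim r^{-d}$ on the ball of radius $3\sqrt d\,r$. Then $D^2V_r\gtrsim r^{-d}H_Q$ on $Q$, and by the area formula

$$\sum_Qr^d\big(r^{-d}\lambda_{\min}(H_Q)\big)^d\lesssim\int_{[0,1]^d}\det D^2V_r\lesssim K^d.$$

By Hölder's inequality these cubes contribute $O(K|Z_t|^{1-1/d})$. $\square$

*Proof of Lemma 4.2.* Let $P$ be one of the convex cells where $V$ is affine. Let $z_1,z_2\in P$ realize its diameter, and let $\theta:=t/\operatorname{diam}P$. If $\theta\le1/2$, each point of $(1-2\theta)P+\theta(z_1+z_2)$ is the midpoint of a segment of length $2t$ contained in $P$. In any case, therefore,

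$$|Z_t\cap P|\le2d\,\theta|P|\le2d\,t\,|P|^{1-1/d}.$$

The first assertion follows by summing and using Hölder's inequality. For the second, almost every line parallel to $e_2$ splits into at most $q$ intervals on which $V$ is affine. $\square$

**Proof of the theorem.** We build a target mechanism whose products lie within $O(r^2)$ of a segment and carry a fine oscillation. We then show that imitating it requires many products near that segment.

Assume that $\varepsilon\le r^2$ and that $r$ is small. We choose $r$ in Step 5. Constants may now depend on $g$. We write $x=(x_1,x')$ and set

$$\alpha:=\frac1{100d},\qquad\beta:=\frac\alpha{10},\qquad a:=\Big(2\alpha,\frac14,2\alpha,\dots,2\alpha\Big),\qquad B:=a+[-\alpha,\alpha]^d.$$

For a convex function $U$ on $X$ with $\nabla U\in Y$, we define the profit

$$R_U:=x\cdot\nabla U-U-g(\nabla U).$$

*Step 1. We define the target.*

Fix $\xi\in[1/2,5/8]^{d-1}$. All estimates will be uniform in $\xi$. Let

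$$h_0(x):=\frac{x_1^2}2+\xi\cdot x'-\frac1{16},\qquad u_0:=\max\Big\{0,\ h_0,\ |x|_1-\frac14\Big\}.$$

We have $h_0\le\frac58|x|_1-\frac1{16}$ on $X$. On $B$ we have $h_0\ge0.06$ and $|x|_1-\frac14\le0.03$. Hence the maximum is attained, with a fixed margin,

- by the first term where $|x|_1\le1/20$,
- by the second term on $B$,
- by the third term where $|x|_1\ge3/4$.

Let $Tz:=a+\beta(rz_1,z')$ and $\Omega:=[0,N]\times[0,1]^{d-1}$. Then $T\Omega=a+[0,\beta]^d$ and $T^{-1}B=[-10N,10N]\times[-10,10]^{d-1}$. To a function $U$ we associate

$$V_U(z):=(\beta r)^{-2}(U-h_0)(Tz)+\frac{z_1^2}2,$$

which differs from $(\beta r)^{-2}U\circ T$ by an affine function.

Fix a nonzero $\zeta\in C_c^\infty((0,1)^d)$, and for $\omega\ge1$ let

$$\Psi(z):=\zeta(z)\sin\big(\omega(z_1+|z|^2/2)\big).$$

Let $\Psi_r$ be equal to $\Psi(z/r-k)$ on each grid cube $r(k+[0,1]^d)\subseteq\Omega$, and to zero elsewhere. Choose $\kappa>0$ such that $\kappa\omega^{-2}\|D^2\Psi\|\le1$ for all $\omega\ge1$. We define $h$ and $u$ by

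$$V_h(z)=\frac{|z|^2}2+\kappa\omega^{-2}r^2\Psi_r(z),\qquad u:=\max\Big\{0,\ h,\ |x|_1-\frac14\Big\}.$$

Then $h$ is smooth and convex, $\|h-h_0\|_{C^1(X)}\lesssim r^2$, and $\|D^2h\|\lesssim1$. Since $\partial_1h=x_1$ outside $T\Omega$, we have $\nabla h\in Y$ and $0<\partial_2h<1$ on $X$. The three items above remain true for $u$. Until $\omega$ is fixed in Step 5, no constant depends on it.

*Step 2. We find a random price list on $S$ whose utility $U(x)=\max_S(x\cdot z-p(z))\ge0$ satisfies*

$$\mathbb ER_U\ge R_u-\varepsilon\quad\text{a.e. in }X. \tag{4.1}$$

Under the admissible price list $y\mapsto\max_X(x\cdot y-u(x))$ on $Y$, the product $\nabla u(x)$ is optimal for $x$ and yields the profit $R_u(x)$. So for every smooth density $f$ there is a price list on $S$ with $\int(R_U-R_u)f\ge-\varepsilon$.

By [5, Theorem 3.2], this price list can be taken in a compact subset of $\mathbb R^S$ which does not depend on $f$. On that set the map $p\mapsto R_U$ is continuous into $L^1(X)$. The minimax theorem, applied to probability measures on that set and to smooth densities, gives (4.1).

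*Step 3. We prove that $w:=\mathbb EU-u$ satisfies*

$$|w|\lesssim\varepsilon\ \text{ on }[\alpha,1]^d,\qquad\int_{T\Omega}|\mathbb ER_U-R_u|\lesssim\varepsilon. \tag{4.2}$$

Let $F(x):=x-\nabla g(\nabla u(x))$. By (4.1) and the convexity of $g$,

$$-\varepsilon\le\mathbb ER_U-R_u\le F\cdot\nabla w-w\quad\text{a.e.} \tag{4.3}$$

In $X':=(L_0,1)^d$ all the components of $F$ are positive. Along a curve whose coordinates increase, both $h$ and $|x|_1-h$ increase strictly. Such a curve visits the three regions in the definition of $u$ in their natural order, and it meets each interface at most once. Since $F$ is Lipschitz in each region, its integral curves can be followed in both directions as long as they stay in $X'$. Mollifying (4.3) inside each region, we see that $e^{-t}(w-\varepsilon)$ is nondecreasing along them.

In the third region all the components of $\nabla w$ are nonpositive, so (4.3) gives $w\le\varepsilon$ on its intersection with $X'$. Every forward curve reaches this region. Hence $w\le\varepsilon$ in $X'$.

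The backward curve from a point $x\in[\alpha,1)^d$ stays within $L_0$ of $e^{-t}x$ in each coordinate. So it remains in $X'$ up to the time $t=\log(40d)$, when it reaches a point with $|\cdot|_1\le1/20$. There $w=\mathbb EU\ge0$. Hence $w(x)\ge-40d\varepsilon$, and the first estimate is proved.

Now let $\chi\ge0$ be a cutoff function supported in $B$ and equal to $1$ on $T\Omega$. Since $\operatorname{div}F$ is bounded on $B$, by (4.3)

$$\int\chi\,(\mathbb ER_U-R_u)\le-\int w\,(\operatorname{div}(\chi F)+\chi)\lesssim\varepsilon.$$

Together with (4.1), this gives the second estimate.

*Step 4. We prove that*

$$\mathbb E\,|V_U(z)-z_1^2/2|\lesssim1\qquad\forall z\in T^{-1}B. \tag{4.4}$$

By Step 3 we have $|\mathbb EU-u_0|\lesssim r^2$ on $[\alpha,1]^d$. So it is enough to show that $\mathbb E(U-u_0)^+(x)\lesssim r^2$ for $x\in B$.

Changing only the second coordinate of $x$, we find a point $x^-$ below $x$ where $h_0=0$, and a point $x^+$ above $x$ where $h_0=|\cdot|_1-1/4$. Both lie in $[\alpha,1]^d$, and $u_0=h_0$ is affine on the segment between them. By the convexity of $U$ it suffices to prove the bound at $x^\pm$. At $x^-$ it holds because $U-u_0=U\ge0$.

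The function $G:=U-|\cdot|_1+1/4$ is nonincreasing in each coordinate. Let $\mathbf 1:=(1,\dots,1)$ and $x^\circ:=(1/4-(d-1)\alpha,\alpha,\dots,\alpha)$, so that $|x^\circ|_1=1/4$ and $u_0(x^\circ)=0$. Then $G=U-u_0$ at the three points $x^+$, $\mathbf 1$, $x^\circ$, and

$$G(x^+)\le[G(x^+)-G(\mathbf 1)]+G(x^\circ).$$

Both terms on the right are nonnegative and have expectation $O(r^2)$. This proves (4.4).

*Step 5. We prove that the matrices $H_Q$ associated with $V_U$ satisfy*

$$r\,\mathbb E\sum_{Q\subseteq\Omega}\lambda_{\min}(H_Q)\gtrsim1. \tag{4.5}$$

Let $\widehat R_U:=(\beta r)^{-1}R_U\circ T$ and

$$J(U):=r\int_\Omega\partial_1\Psi_r\,\widehat R_U\,dz.$$

Where $U$ is smooth, a direct computation gives

$$\nabla\widehat R_U=D^2V_U\,\widehat F,\qquad\widehat F:=\operatorname{diag}(1,r,\dots,r)\,(x-\nabla g(\nabla U)). \tag{4.6}$$

Consider first $U=u$. On $\Omega$ we have $\widehat F_1\ge\alpha$, the oscillation of $\widehat F_1$ on each $Q$ is $O(r)$, and the other components of $\widehat F$ are $O(r)$. Moreover $\int\Psi=O(1/\omega)$ and $\omega^{-2}\partial_{11}\Psi=-(1+z_1)^2\Psi+O(1/\omega)$. Integrating by parts and using $r|\Omega|=1$, we get

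$$J(u)\ge\kappa\alpha\int\Psi^2-O(\omega^{-1}+r)\ge c_1>0 \tag{4.7}$$

for large $\omega$ and small $r$, because $\int\Psi^2\to\frac12\int\zeta^2$. Also, by (4.2),

$$|\mathbb EJ(U)-J(u)|\lesssim\omega\,\varepsilon/r^2. \tag{4.8}$$

Now let $U$ be any realization. Fix $Q$, and let $v$ be a unit eigenvector for $\lambda_{\min}(H_Q)$. Let $\psi:=\Psi_r1_Q$ and $\bar\psi(z):=\int_0^1\psi(z+\tau rv)\,d\tau$. Van der Corput's lemma gives $|\bar\psi|\lesssim\omega^{-1/2}$, whatever $v$ is. We split $\psi=(\psi-\bar\psi)+\bar\psi$, move the translations onto $\widehat R_U$ in the first term, and integrate by parts in the second. This gives

$$\Big|\int\partial_1\psi\,\widehat R_U\Big|\lesssim\omega\int_{B_Q}|\partial_v\widehat R_U|+\omega^{-1/2}\int_{B_Q}|\partial_1\widehat R_U|\lesssim\omega\sqrt{\lambda_{\min}(H_Q)\operatorname{tr}H_Q}+\omega^{-1/2}\operatorname{tr}H_Q.$$

In the last step we used (4.6), the inequality $|Hv|^2\le(v\cdot Hv)\operatorname{tr}H$ for $H\ge0$, and Cauchy–Schwarz. The inequality between the outer terms extends to nonsmooth $U$ by mollification.

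Let $\Omega_j:=je_1+[0,1]^d$ for $0\le j<N$. Testing $\Delta V_U$ against a cutoff function and using (4.4), we find

$$\mathbb E\sum_{Q\subseteq\Omega_j}\operatorname{tr}H_Q\lesssim1. \tag{4.9}$$

Summing over $Q$ and using Cauchy–Schwarz again,

$$\mathbb EJ(U)\lesssim\omega\Big(r\,\mathbb E\sum_{Q\subseteq\Omega}\lambda_{\min}(H_Q)\Big)^{1/2}+\omega^{-1/2}.$$

We fix $\omega$ so large that the last term contributes at most $c_1/4$. Then we take $N=\lfloor c_2\varepsilon^{-1/2}\rfloor$, with $c_2\le1$ so small that the difference in (4.8) is at most $c_1/4$. Now (4.7) gives (4.5).

*Step 6. We select realizations with bounded gradient.*

Let $\Lambda_j:=\sum_{Q\subseteq\Omega_j}\lambda_{\min}(H_Q)$. By (4.5) and (4.9), there is $c_3>0$ such that $\mathbb E\Lambda_j\ge2c_3$ for $\gtrsim N$ indices $j$. Fix one of them, and let $I_j$ be the integral of $|V_U-z_1^2/2|$ over $je_1+[-5,5]^d$. By (4.4) we have $\mathbb EI_j\lesssim1$.

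Since $\lambda_{\min}(H_Q)\le e_1\cdot H_Qe_1$, we have $\Lambda_j\lesssim\partial_{11}V_U(je_1+[-1,2]^d)$. We test $\partial_{11}V_U$ against a cutoff function dilated by a factor $\ell\in[1,N]$ in the first variable. By (4.4) this gives $\Lambda_j\lesssim\ell+W_\ell$, where $W_\ell\ge0$ and $\mathbb EW_\ell\lesssim1/\ell$. Taking $\ell=\sqrt K$ and using Markov's inequality, we obtain

$$\mathbb E\big[\Lambda_j1_{\{I_j>K\}}\big]\lesssim K^{-1/2}.$$

So, for a large constant $K$, some realization has $\Lambda_j\ge c_3$ and $I_j\le K$. For this realization $|\nabla V_U-je_1|\lesssim1$ on $je_1+[-2,3]^d$. We apply Lemma 4.1 to $V_U(z+je_1)-jz_1$, with $t$ a large constant multiple of $r$, and we conclude that $|Z_t|\gtrsim1$.

*Step 7. We count the products.*

By Lemma 4.2, this $V_U$ has $\gtrsim N^d$ different gradients on $\Omega_j$, with $\gtrsim N$ different second components. The corresponding products

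$$\nabla U=\big(a_1+\beta r\,\partial_1V_U,\ \ \xi+\beta r^2\nabla'V_U\big)$$

belong to $S$, and they satisfy $|y_1-a_1-\beta rj|\lesssim r$ and $|y'-\xi|\lesssim r^2$. These regions have bounded overlap as $j$ varies. Hence the tube $\{|y'-\xi|\lesssim r^2\}$ contains $\gtrsim N^{d+1}$ points of $S$.

Varying $\xi$ we get $\gtrsim N^{2(d-1)}$ disjoint tubes, so that $|S|\gtrsim N^{3d-1}$. Varying only the first component of $\xi$, we see that $y_2$ takes $\gtrsim N^3$ values on $S$. Since $N\asymp\varepsilon^{-1/2}$, and (Hp 5) is invariant under permutations of the coordinates, the theorem is proved. $\square$

### 4.3 Proof of Theorem 3.3

Products which are hard to replace carry a large Monge–Ampère mass, and the total mass is bounded. We therefore distribute the discount according to this mass.

*Step 1. We regularize the price list.*

Let $u(x):=\max_Y(b(x,y)-p(y))$ and $q(y):=\sup_X(b(x,y)-u(x))$. Then $q\le p$, with equality on every $A_p(x)$, and $q$ is $L$-Lipschitz. The function $P:=q+L|\cdot|^2$ is strictly convex, and $\rho:=q-g$ is $2L$-Lipschitz.

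Let $R$ be a large constant. Let $\nu$ be the image of the Lebesgue measure on $B(0,R)$ under the map which sends $\xi$ to the minimum point of $P(z)-\xi\cdot z$ in $Y$. Then $\nu(Y)\lesssim1$.

Fix $x\in X$ and $y\in A_p(x)$. We set

$$e(z):=u(x)-b(x,z)+q(z),\qquad\phi(z):=P(z)-P(y)-\xi\cdot(z-y),$$

where $\xi:=\nabla_yb(x,y)+2Ly$. By (Hp 4) we have $0\le e\le\phi$. The function $\phi$ is convex, vanishes at $y$, and has Lipschitz constant $O(1)$.

*Step 2. We find a substitute for $y$.*

Let $B:=\{z\in Y:|z-y|\le\varepsilon\}$. For small $\varepsilon$ this set meets $S$. Let $z'$ minimize $\phi$ on $S\cap B$, and let $\eta:=\phi(z')\lesssim\varepsilon$. We claim that, for a constant $C_1$,

$$\eta\le C_1\varepsilon\,(\varepsilon+\nu(B)). \tag{4.10}$$

We may assume that $\eta>0$. The convex set $K:=B\cap\{\phi<\eta\}$ misses $S$, so $|K|<\varepsilon^{2d-1}$. It contains a ball of radius $\gtrsim\eta$. If it also contains a point at distance $\varepsilon/2$ from $y$, then $|K|\gtrsim\varepsilon\eta^{d-1}$. In this case $\eta\lesssim\varepsilon^2$, and (4.10) holds.

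Otherwise $K$ is the whole sublevel set $\{z\in Y:\phi<\eta\}$. Consider the vectors $\theta$ such that $|\theta\cdot(z-y)|<\eta$ on $\overline K$. By John's theorem they form a set of volume $\gtrsim\eta^d/|K|$. They are bounded because of the inscribed ball, so that $\xi+\theta\in B(0,R)$ if $R$ is large enough.

For such $\theta$, the convex function $\phi(z)-\theta\cdot(z-y)$ vanishes at $y$ and is positive where $\phi=\eta$. Its minimum point therefore lies in $K$. It follows that $\nu(B)\gtrsim\eta^d\varepsilon^{1-2d}$, that is,

$$\eta\lesssim\varepsilon^2(\nu(B)/\varepsilon)^{1/d}\le\varepsilon^2(1+\nu(B)/\varepsilon).$$

This proves (4.10).

*Step 3. We define the discount.*

Let

$$\Delta(t):=C_1\varepsilon\,\big[\,t-\min_Y\rho+\nu(\{\rho\le t+4L\varepsilon\})\,\big],\qquad p':=q-\Delta\circ\rho\ \text{ on }S.$$

Then $0\le\Delta\circ\rho\lesssim\varepsilon$, and $p'$ is admissible and independent of $x$.

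Let $z\in S$ satisfy $\rho(z)<\rho(y)-7L\varepsilon$. The set $B$ is contained in $\{\rho\le\rho(z')+4L\varepsilon\}$ and is disjoint from $\{\rho\le\rho(z)+4L\varepsilon\}$. Moreover $\rho(z')-\rho(z)>\varepsilon$. By (4.10),

$$\Delta(\rho(z'))-\Delta(\rho(z))>\eta\ge e(z')-e(z).$$

So $x$ strictly prefers $z'$ to $z$ at the prices $p'$. Every $z\in A_{p'}(x)$ therefore yields a profit of at least $\rho(y)-O(\varepsilon)$, and $\rho(y)=p(y)-g(y)$. $\square$

### 4.4 Proof of Theorem 3.4

We first show how the holes of a catalogue can be chained so that their effects add up.

Fix two disjoint closed cubes $Y_0,Y_1\subseteq(0,1)^d$. Fix smooth cutoff functions $\chi_0,\chi_1$, with disjoint supports in $(0,1)^d$, which are equal to $1$ on the respective cubes. Let $Y_0',Y_1'$ be the concentric cubes of half the side, and let $\delta_0\in(0,1)$ be smaller than their distances from $\partial Y_0$ and $\partial Y_1$. The indices of these objects are read modulo 2.

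**Lemma 4.3** *Let $S$ be a catalogue, let $M\ge8$ be even, and let $0<\gamma\le\min\{M\eta,\delta_0/M\}$. For $1\le i\le M$, consider a point $y_i\in Y_i'$, a $K$-Lipschitz function $\ell_i$ with $p_i:=\ell_i(y_i)\in[1,K]$, and a symmetric set $\Theta_i$ of $2d$ vectors of norm at most one. Assume that*

$$\max_{\theta\in\Theta_i}\theta\cdot(z-y_i)\ge\eta\qquad\forall z\in S, \tag{4.11}$$

$$\ell_i(y_h)+\theta\cdot(y_h-y_i)\le p_h-|h-i|\gamma\qquad\forall\theta\in\Theta_i,\ \forall h\equiv i\ (\mathrm{mod}\ 2). \tag{4.12}$$

*Let $X$ be the set of triples $x=(i,j,\theta)$ with $j<i$, $i-j$ odd, and $\theta\in\Theta_j$. Let*

$$b(x,y):=\chi_i(y)\ell_i(y)+\chi_j(y)\big[\ell_j(y)+\theta\cdot(y-y_j)\big].$$

*Then $\mathcal E(S)\ge\gamma/(64d)$ for some $\mu$ and some cost $g\ge0=g(0)$ whose Lipschitz constant depends only on $K$ and $d$.*

*Proof.* We give $(i,j,\theta)$ a mass proportional to $(i-j)^{-2}$. The sum of these weights is at most $4dM$. Let $K'=K'(K,d)$ exceed by at least one the Lipschitz constant of every $b(x,\cdot)$. Let $y_0:=0$, $p_0:=0$, and

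$$g(y):=\min_{0\le h\le M}\{p_h-h\gamma+K'|y-y_h|\}.$$

Suppose that the monopolist offers only the products $y_h$, at the prices $p_h$. By (4.12) and the symmetry of the sets $\Theta_i$, the product $y_i$ is optimal for $(i,j,\theta)$, and it yields a profit of at least $i\gamma$.

Now take any price list $p$ on $S$. Suppose that $x=(i,j,\theta)$ buys $z$ and gets utility $w_x\ge0$. Let $\delta_x$ be $i\gamma$ minus the profit made on $x$. It suffices to bound the mean of $\delta_x$ from below.

If $h$ realizes the minimum in $g(z)$, then

$$b(x,z)-g(z)\le b(x,y_h)-p_h+h\gamma-|z-y_h|.$$

By (4.12), the right-hand side is at most $j\gamma$ if $h=0$ or $h\equiv j$. Otherwise it is at most $i\gamma-|z-y_h|$. Hence $\delta_x\ge w_x$ in all cases. Moreover, if $\delta_x<(i-j)\gamma$, then we are in the second case and $|z-y_h|<\delta_0$, so that $z\in Y_i$.

Let $\delta_{ij}=\delta_{ji}:=\sum_\theta\delta_{(i,j,\theta)}$. We call the pair $\{i,j\}$ *loyal* if $\delta_{ij}<|i-j|\gamma$. Let $w_i:=\sup_{S\cap Y_i}(\ell_i-p)$. If $j<i$ and the pair is loyal, then every consumer $(i,j,\theta)$ buys in $Y_i$, and so has utility $w_i$. By (4.11), one of them could get at least $w_j+\eta$ in $Y_j$. Therefore

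$$0\le w_i\le\delta_{ij},\qquad w_i\ge w_j+\eta.$$

We call an even index $i$ *good* if $\sum_j\delta_{ij}(i-j)^{-2}<\gamma/4$. For a good $i$ the pair $\{i,i-1\}$ is loyal, so $0\le w_i<\gamma/4$.

Let $i$ and $i'=i+2t$ be good. A pair which is not loyal contributes at least $\gamma/|i-j|$ to the sum above. So, among the $t$ odd indices between $i$ and $i'$, fewer than $t/2$ fail to be loyal with $i$, and fewer than $t/2$ fail with $i'$. Some index is thus loyal with both, and $w_{i'}\ge w_i+2\eta$.

Consequently there are at most $1+\gamma/(8\eta)\le M/4$ good indices. At least $M/4$ even indices are not good, and the mean of $\delta_x$ is at least $(M/4)(\gamma/4)/(4dM)$. $\square$

**Proof of the theorem.** Implicit constants depend only on $d$. Let $k$ be a large integer and $m:=2^{dk}$. Let $H:=1$ if $d\ge3$, and $H:=k^{-2}$ if $d=2$.

*Step 1. We find sites $a_1,\dots,a_m$, well inside each of $Y_0'$ and $Y_1'$, such that for $\iota\ne\iota'$*

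$$|a_\iota-a_{\iota'}|\ge\sigma\asymp m^{-1/d},\qquad|a_\iota-a_{\iota'}|^2\gtrsim H\,|\iota-\iota'|/m. \tag{4.13}$$

Let $t_j:=1+2^{-j/2}$ if $d\ge3$, and $t_j:=2-j/k$ if $d=2$. Take the points $\sum_{j=1}^k2^{-j}t_jw_j$ with $w_j\in\{0,1\}^d$, in the lexicographic order of the words $(w_1,\dots,w_k)$.

If two words first differ at place $j$, then $|\iota-\iota'|/m\le2^{-d(j-1)}$. The distance between the two points is at least $2^{-j}(t_j-t_{j+1})+2^{-k}$ if $j<k$, and at least $2^{-k}$ if $j=k$. A fixed similarity now gives (4.13).

*Step 2. We fix finitely many shapes.*

By John's theorem and compactness there is a finite set $\mathcal L$ of matrices, all with the same determinant $\asymp v$, with the following property. The interior of each convex subset of $Y$ of volume at least $v$ contains a translate of $\Lambda[-1,1]^d$ for some $\Lambda\in\mathcal L$.

Let $\tau:=1/100$, and choose $\kappa>0$ such that $\kappa\|\Lambda^{-T}\|\le\tau$ for all $\Lambda\in\mathcal L$. A volume comparison gives an integer $q\gtrsim v\kappa^{-d}$ such that for each $\Lambda$ there are vectors $l_1,\dots,l_q$ with

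$$\kappa|\Lambda^{-T}l_i|<\tau/2,\qquad|l_i-l_h|>1\quad(i\ne h). \tag{4.14}$$

None of these objects depends on $k$. For small constants $c_1,c_2>0$ depending only on $d$, we set

$$M:=mq,\qquad\gamma:=c_1H/M,\qquad n:=\lfloor c_2AM^{2d-1}H^{-d}\rfloor.$$

Let $S$ be any catalogue with at most $n$ points.

*Step 3. We find clusters of holes.*

Let $Q_a$ be the cube of diameter $\tau\sigma$ centered at the site $a$. In each of $Y_0'$ and $Y_1'$ we keep $m/2$ sites with $|S\cap Q_a|\le2n/m$.

We split each such $Q_a$ into $\lceil(4nv/(Am))^{1/d}\rceil^d$ equal cubes. Their side $s$ satisfies $s^d\asymp A/(nv)$, and $s/\sigma\to0$ as $k\to\infty$. At least half of them have at most $A/v<D(v)$ points of $S$ in their interior. Each of these contains a *hole*, that is, a translate of some $s\Lambda[-1,1]^d$ which misses $S$. A single matrix $\Lambda=\Lambda_a$ works for a fraction at least $1/(2|\mathcal L|)$ of the small cubes. Let $E$ be the union of these cubes.

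Fix a large integer $J$, and subdivide $Q_a$ repeatedly into $J^d$ equal parts. If every cube of the first $n_0$ generations had a child which misses $E$, then $|E|\le(1-J^{-d})^{n_0}|Q_a|$. So, within a number of generations independent of $k$, we find a cube all of whose children meet $E$. Let $\bar y$ be its center.

The conditions (4.14) are open. Hence, if $J$ and then $k$ are large enough, this cube contains $q$ centers of holes of shape $\Lambda$ of the form

$$y_i=\bar y+\lambda\Lambda l_i,$$

where the vectors $l_i$ satisfy (4.14), and $\lambda\ge c_*\sigma$ with $c_*>0$ independent of $k$ and $S$.

We list the resulting $M/2$ points of $Y_1'$ site by site, in the order of Step 1, and give them the odd indices. The points of $Y_0'$ receive the even indices in the same way.

*Step 4. We check the assumptions of Lemma 4.3.*

For the cluster at $a$, let

$$\pi_a(y):=\frac{\kappa\sigma}{2\lambda}|\Lambda^{-1}(y-\bar y)|^2,\qquad P_a(y):=2+a\cdot y-\frac{|a|^2}2+\pi_a(y).$$

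For $y_i$ in this cluster, let $\ell_i$ be the tangent affine function of $P_a$ at $y_i$, and let

$$\Theta_i:=\{\pm\tfrac14\kappa\sigma\Lambda^{-T}e_j:\ 1\le j\le d\}.$$

By (4.14) we have $|\nabla\pi_a(y_i)+\theta|\le\tau\sigma$ for $\theta\in\Theta_i$, and $0\le\pi_a(y_i)\le\tau^2\sigma^2$. In particular $K$ can be chosen to depend only on $d$.

Since $y_i$ is the center of a hole, (4.11) holds with $\eta:=\kappa\sigma s/4$. Moreover

$$\eta^d\gtrsim\frac vq\cdot\frac1m\cdot\frac A{nv}=\frac A{nM}.$$

Thus $\gamma\le M\eta$ if $c_2$ is small, and $M\gamma\le\delta_0$ if $c_1$ is small.

It remains to prove (4.12). Let $\Gamma:=p_h-\ell_i(y_h)-\theta\cdot(y_h-y_i)$ with $h\ne i$. If the two points lie in the same cluster, then

$$\Gamma\ge\kappa\sigma\lambda\Big(\frac{|l_h-l_i|^2}2-\frac{|l_h-l_i|}4\Big)\ge\frac{\kappa c_*\sigma^2}4.$$

On the other hand $|h-i|\gamma\le2c_1H/m$. This is smaller for large $k$, because $Hm^{2/d-1}\to0$.

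If the points belong to different sites $a_\iota$ and $a_{\iota'}$, at distance $\delta\ge\sigma$, then

$$\Gamma\ge\frac{(\delta-\tau\sigma)^2}2-2\tau^2\sigma^2-\tau\sigma(\delta+2\tau\sigma)\ge\frac{\delta^2}4.$$

On the other hand $|h-i|\gamma\le4c_1H|\iota-\iota'|/m$. By (4.13) this is at most $\delta^2/4$ if $c_1$ is small.

*Step 5. Conclusion.*

The functions $\ell_i$ are affine. So the market of Lemma 4.3 is smooth once $b$ and $g$ are divided by a constant depending only on $d$. Hence every catalogue with at most $n$ points has error at least $c_3\gamma$ in some smooth market, with $c_3=c_3(d)$.

Given a small $\varepsilon$, take the largest $k$ such that $c_3\gamma>\varepsilon$. Then $\gamma\asymp\varepsilon$ and $k\lesssim\log(1/\varepsilon)$, and

$$\mathcal N(\varepsilon)>n\asymp AH^{d-1}\gamma^{-(2d-1)}.\qquad\square$$

## 5 Counterexamples

The first example shows that (Hp 4) cannot be weakened to a Lipschitz condition. In that class no catalogue has a better rate than the uniform grid with the classical discount.

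**Example 5.1** Let $S$ have $n$ points, with $n$ large, and let $M\asymp n^{1/(2d)}$ be even. In each of $Y_0'$ and $Y_1'$ take $M$ parallel slabs, whose thickness and gaps are $\asymp1/M$. At least half of them contain at most $2n/M$ points of $S$. Each of these contains a cube of side $2\eta\asymp n^{-1/d}$, parallel to the axes, which misses $S$.

Take $M/2$ such cubes on each side, in distinct slabs. Number their centers in order, with odd indices in $Y_1'$ and even indices in $Y_0'$. Then $|y_h-y_i|\gtrsim|h-i|/M$. Set

$$\ell_i(y):=1-2|y-y_i|,\qquad\Theta_i:=\{\pm e_1,\dots,\pm e_d\}.$$

Lemma 4.3 applies with $\gamma$ equal to a small multiple of $1/M$. After dividing by a constant, we obtain a market with 1-Lipschitz valuations and cost in which $\mathcal E(S)\gtrsim n^{-1/(2d)}$.

The second example shows that Theorem 3.2 needs some bound on the marginal cost.

**Example 5.2** Consider a linear market with $g(y)=y_1+\dots+y_d$. A consumer $x$ never pays more than $x\cdot y\le g(y)$ for the product $y$, so no sale is profitable. The catalogue $\{0\}$ has error zero for every $\mu$.

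## References

[1] M.-F. Balcan, A. Blum, J. D. Hartline, Y. Mansour; Mechanism design via machine learning, *Proc. 46th IEEE FOCS* (2005), 605–614.

[2] D. Bergemann, E. Yeh, J. Zhang; Nonlinear pricing with finite information, Cowles Foundation Discussion Paper 2297 (2021).

[3] S. Dughmi, L. Han, N. Nisan; Sampling and representation complexity of revenue maximization, arXiv:1402.4535.

[4] F. Ergün, S. Kannan, R. Kumar, R. Rubinfeld, M. Viswanathan; Spot-checkers, *J. Comput. System Sci.* **60** (2000), 717–751.

[5] M. Ghisi, M. Gobbino; The monopolist's problem: existence, relaxation, and approximation, preprint, Università di Pisa (2003).

[6] Y. A. Gonczarowski; Bounding the menu-size of approximately optimal auctions via optimal-transport duality, arXiv:1708.08907.

[7] S. Hart, N. Nisan; Selling multiple correlated goods: revenue maximization and menu-size complexity, arXiv:1304.6116.

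[8] D. Haussler, E. Welzl; $\varepsilon$-nets and simplex range queries, *Discrete Comput. Geom.* **2** (1987), 127–151.

[9] P. Lahr, A. Niemeyer, M. Pycia; Complex menus in discriminatory pricing, arXiv:2611.07128.

[10] K. Madarász, A. Prat; Sellers with misspecified models, *Rev. Econ. Stud.* **84** (2017), 790–815.

[11] J.-C. Rochet, P. Choné; Ironing, sweeping, and multidimensional screening, *Econometrica* **66** (1998), 783–826.

[12] M. Sion; On general minimax theorems, *Pacific J. Math.* **8** (1958), 171–176.

[13] Y. Solomon, B. Weiss; Dense forests and Danzer sets, *Ann. Sci. Éc. Norm. Supér.* **49** (2016), 1053–1074.

[14] H. Whitney; A function not constant on a connected set of critical points, *Duke Math. J.* **1** (1935), 514–517.

[15] R. Wilson; *Nonlinear Pricing*, Oxford University Press, New York, 1993.
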